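\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}

\DeclareMathOperator{\Att}{Att}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Terminal deterministic graphical games\\ with single-peaked preferences have Nash equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A three-person deterministic graphical game may have no Nash equilibrium in pure stationary strategies.
We ask whether this can happen when the preferences are single-peaked.
We prove that it cannot in a terminal game, that is, when every player ranks the infinite play last.
The digraph and the numbers of players and terminals are arbitrary.
Terminal games also have equilibria for worst-restricted and for group-separable preferences, and
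for arbitrary preferences if at most one player controls more than one position.

For games that need not be terminal, we assume that the preferences over all outcomes, including the infinite play, are worst-restricted.
Then an equilibrium exists if no cycle is reachable from another cycle.
It also exists on every digraph if one explicit pattern of three players and four outcomes is absent, which generalizes the two-person theorem.
In particular, every game with a unique cycle and no equilibrium has three outcomes each of which is the worst of the three for some player.
The case in which both extra assumptions fail is left open.
\end{abstract}

\section{Introduction}\label{intro}

A {\em deterministic graphical multi-person (DGMP) game} is played on a finite digraph.
A play either stops at a terminal or goes on forever, and all infinite plays count as one outcome $c$.
The model extends Washburn's zero-sum games~\cite{Was90} to $n$ players.
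Throughout, a Nash equilibrium (NE) is an equilibrium in pure stationary strategies; see Section~\ref{defs}.

An NE exists if the digraph is acyclic~\cite{Gal53,Kuh53} or symmetric~\cite{BFGV24}.
On an arbitrary digraph, it exists if $n=2$~\cite{Gur75,BG03}, or if the game is {\em play-once}, meaning that each player controls one position~\cite{BGM25}.
In general it need not exist. Gurvich and Oudalov~\cite{GO14} found an NE-free game with four players.
Boros, Gurvich, Milani\v{c}, Oudalov, and Vi\v{c}i\v{c}~\cite{BGMOV18} found one with three players, three terminals, and a unique cycle.
Both examples violate the following condition.
\begin{itemize}
\item[($C$):] Every player prefers every terminal to $c$.
\end{itemize}
Games satisfying ($C$) are called {\em terminal}.
Boros, Gurvich, and Makino~\cite{BGM25} proved that terminal games with at most three terminals have an NE, improving the bound of two from~\cite{BG03}.

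These existence results restrict the game structure and allow any rankings of the terminals.
The example of~\cite{BGMOV18} suggests looking at the rankings instead.
There, terminal $a_1$ is a compromise between $a_2$ and $a_3$: the preferences over the terminals are {\em single-peaked} in the sense of Black~\cite{Bla48}.
Once $c$ is included, they are not. Indeed, on $\{a_2,a_3,c\}$ the three players exhibit Condorcet's paradox.
This leads to the following question.
\begin{itemize}
\item[($Q_S$):] Do single-peaked preferences guarantee an NE, whatever the number of players?
\end{itemize}
A line of $p$ terminals admits $2^{p-1}$ single-peaked rankings, so merging like-minded players does not reduce ($Q_S$) to the case $n=2$.

\medskip

We answer ($Q_S$) in the positive for all terminal games (Theorem~\ref{main}).
In fact we use a weaker hypothesis, which covers two further classical domains of voting theory, the {\em worst-restricted}~\cite{Sen66,BH11} and the {\em group-separable}~\cite{Ina64} preferences.

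Without ($C$), we prove that worst-restricted, and hence single-peaked, preferences over all outcomes guarantee an NE in two situations (Theorem~\ref{general}).
The first is that no cycle is reachable from another one, as in both examples above.
The second is that the preferences avoid one pattern, which involves three players; this case contains the two-person theorem.
We have not settled ($Q_S$) when both assumptions fail.
For games with a unique cycle the hypothesis is sharp in the following sense.
A triple of outcomes can violate it in two ways, and each of them alone permits an NE-free game (Proposition~\ref{sharp}).

The example of~\cite{BGMOV18} is also ``almost play-once'': only one player controls more than one position.
We show that terminal games of this kind have an NE for arbitrary rankings of the terminals (Theorem~\ref{almost}).
Thus, an NE-free terminal game can be neither almost play-once nor single-peaked on the terminals, although that example is both.

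\medskip

Our proofs discard worst outcomes step by step. This idea comes from Gurvich's proof that tight two-person game forms are Nash-solvable~\cite{Gur75,Gur88}.
The new point is that the two opposing sides may be coalitions that change at every step, provided we discard a whole region of the digraph along with the outcomes.
Tightness alone is not enough for this (Proposition~\ref{tight}).
The closest earlier work on restricted preferences that we know is by Le Roux~\cite{LeR15} and by Bruy\`ere, Le Roux, Pauly, and Raskin~\cite{BLPR16}.
They obtain subgame perfect equilibria and a weak variant of them by forbidding a pattern of two players.
Theorems~\ref{main} and~\ref{general} cannot be extended to subgame perfect NE, since these may fail to exist already in two-person terminal games~\cite{BEGM12}.

\medskip

Section~\ref{defs} contains the definitions and a reduction lemma.
Section~\ref{sec-main} treats terminal games.
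Section~\ref{sec-general} treats games without ($C$), with the proof of Theorem~\ref{general} deferred to the Appendix.
Section~\ref{sec-almost} is devoted to almost play-once games and Section~\ref{sec-tight} to tightness.
Section~\ref{open} lists what we leave open.

\section{Basic definitions}\label{defs}

\subsection{Games}

Let $I=\{1,\ldots,n\}$ be the set of players.
A DGMP game $\Gamma$ has a finite digraph $G=(V,E)$ of {\em positions} and {\em moves}, a partition $V=V_1\cup\ldots\cup V_n\cup V_T$, and an initial position $v_0$.
Player $i$ controls the positions of $V_i$. The set $V_T$ of {\em terminals} consists of the positions without moves.
Each terminal carries an outcome.
For the sake of induction we allow several terminals to carry the same outcome, and we allow $v_0\in V_T$.
Let $T$ be the set of outcomes carried by the terminals, and let $A=T\cup\{c\}$.

Each player $i$ ranks $A$ by a linear order $\succ_i$.
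Our results apply also to payoffs with ties whenever the ties can be broken so that the hypotheses hold, since breaking ties creates no new NE.

A {\em strategy} of player $i$ selects a move at each position of $V_i$.
A {\em strategy profile} consists of one strategy for each player and determines a walk from $v_0$, the {\em play}.
The outcome of the play is that of its terminal if it is finite, and $c$ otherwise.
A profile is an {\em NE} if no player obtains a better outcome by changing only his or her own strategy.
An NE is {\em terminal} if its outcome is in $T$.

By a cycle we mean a simple directed cycle.
One cycle is {\em reachable} from another if a directed path, possibly of length $0$, leads from the latter to the former.

\subsection{Preferences}

Let $M\subseteq A$. The preferences are called
\begin{itemize}
\item {\em single-peaked} on $M$ if $M$ can be arranged on a line so that no player ranks an outcome below both an outcome to its left and an outcome to its right;
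\item {\em single-dipped} on $M$ if the reversed preferences are single-peaked on $M$;
\item {\em worst-restricted} on $M$ if $M$ contains no three outcomes each of which is the worst of the three for some player;
\item {\em group-separable} on $M$ if every $W\subseteq M$ with $|W|\ge2$ can be split into two non-empty parts so that each player ranks one of the parts entirely above the other.
\end{itemize}
Equivalently, the preferences are worst-restricted on $M$ if every $W\subseteq M$ has at most two elements that are the worst in $W$ for some player.
This holds for single-peaked preferences, and for any preferences of two players.

A set $B\subseteq W$ is a {\em bottom segment} of $W$ for player $i$ if $a\succ_i b$ for all $a\in W\setminus B$ and $b\in B$.
We call the preferences {\em two-sided} on $M$ if every $W\subseteq M$ with $|W|\ge 2$ has the following property.
\begin{itemize}
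\item[($S$):] There are disjoint non-empty sets $L,R\subseteq W$ such that, for each player, at least one of them is a bottom segment of $W$.
\end{itemize}
Group-separable preferences are two-sided: take the two parts.
Worst-restricted preferences are two-sided as well: take two singletons that cover the worst elements of $W$.

\subsection{Attractors and reductions}

We use the standard notion of an attractor; see, e.g.,~\cite{Zie98}.
For $K\subseteq I$ and $S\subseteq V$, the set $\Att_K(S)$ is built from $S$ by adding non-terminal positions one at a time, as long as possible.
A position controlled by $K$ may be added if one of its moves enters the current set.
Any other position may be added if all its moves do.
At each added position we fix an {\em attracting move}, which leads to a position that was already in the set.
The set $\Att_K(S)$ is monotone in $K$ and in $S$, and has the following properties.
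\begin{itemize}
\item[(A1)] If the players of $K$ use the attracting moves, then every play from a position of $\Att_K(S)$ reaches $S$ without leaving $\Att_K(S)$.
\item[(A2)] Every non-terminal position outside $\Att_K(S)$ has a move that stays outside. If the position is controlled by $K$, then all its moves stay outside.
\item[(A3)] If $S$ and $S'$ are disjoint sets of terminals, then $\Att_K(S)\cap\Att_{I\setminus K}(S')=\emptyset$.
\end{itemize}
The first two are immediate. For the third, note that by (A1) a play from a common position could be made to end both in $S$ and in $S'$.

Let $K\subseteq I$ and $B\subseteq A$. We call a set $U\subseteq V\setminus\{v_0\}$ {\em $(K,B)$-removable} if
\begin{enumerate}[(i)]
\item every non-terminal position outside $U$ has a move that stays outside $U$, and no position of $K$ outside $U$ has a move into $U$;
\item moves can be fixed at the non-terminal positions of $U$ so that, if the players of $K$ use them, every play from a position of $U$ stays in $U$ and has its outcome in $B$.
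\end{enumerate}
By (i), deleting $U$ leaves a DGMP game $\Gamma-U$ with no new terminals.
The definition of an attractor, (A1), and (A2) give two kinds of removable sets.
\begin{itemize}
\item If $S\subseteq V_T$ and $v_0\notin\Att_K(S)$, then $\Att_K(S)$ is $(K,B)$-removable, where $B$ is the set of outcomes carried by $S$.
\item If $v_0\in\Att_H(V_T)$, then $V\setminus\Att_H(V_T)$ is $(I\setminus H,\{c\})$-removable.
\end{itemize}

\begin{lemma}\label{remove}
Let $U$ be $(K,B)$-removable. Suppose that $\Gamma-U$ has an NE with an outcome $x$ such that $x\succeq_i b$ for all $i\notin K$ and $b\in B$.
Then $\Gamma$ has an NE with outcome $x$.
\end{lemma}

\begin{proof}
Extend the NE by the moves fixed on $U$. The play does not change. Let player $i$ deviate.
If the new play avoids $U$, then $i$ can produce it in $\Gamma-U$ too, so it is not an improvement.
Otherwise, its first move into $U$ is made by $i$.
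Then $i\notin K$ by (i), and the outcome is in $B$ by (ii).
\end{proof}

Call a game {\em reduced} if $v_0\notin V_T$, every non-terminal position has a move to a non-terminal position, and every terminal has exactly one incoming move.
If all moves from a non-terminal position $v$ lead to terminals, we can turn $v$ into a terminal carrying the outcome that its owner prefers among them.
We can also discard terminals other than $v_0$ that have no incoming move, and split the others into copies, one for each incoming move.
These operations lead either to a reduced game or to the trivial case $v_0\in V_T$.
They add no moves, outcomes, or cycles, and they preserve the property $v_0\in\Att_K(V_T)$ for every $K$.
An NE of the new game gives an NE of the old one with the same outcome.

\section{Main result}\label{sec-main}

\begin{theorem}\label{main}
Let a DGMP game satisfy ($C$), and let the preferences be two-sided on $T$.
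Then the game has an NE. If a terminal is reachable from $v_0$, then it has a terminal NE.
In particular, this holds under ($C$) if the preferences are single-peaked, worst-restricted, or group-separable on $T$.
\end{theorem}

\begin{proof}
If no terminal is reachable, then every profile is an NE.
Otherwise, we construct a terminal NE by induction on $|T|$.
If $|T|=1$, then by ($C$) every profile with a finite play is an NE.

Let $|T|\ge2$, and take $L$ and $R$ as in ($S$) for $W=T$.
Let $I_L$ be the set of players for whom $L$ is a bottom segment, and let $I_R=I\setminus I_L$.
Then $R$ is a bottom segment for every player of $I_R$.
Denote by $S_L$ and $S_R$ the sets of terminals with outcomes in $L$ and $R$, respectively, and put
$$X=\Att_{I_R}(S_L)\,,\qquad Y=\Att_{I_L}(S_R)\,.$$
By (A3), these sets are disjoint.

We claim that some path from $v_0$ to a terminal avoids $X$ or avoids $Y$.
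Take any path from $v_0$ to a terminal. If it meets neither set, we are done.
Otherwise, cut it at its first position in $X\cup Y$, and continue by the attracting moves of the set containing that position.
The new path ends in a terminal and avoids the other set.

Suppose that the path avoids $Y$; the other case is symmetric.
Then $Y$ is $(I_L,R)$-removable, and a terminal is reachable in $\Gamma-Y$.
The terminal outcomes of this game form the set $T\setminus R$.
By induction, $\Gamma-Y$ has an NE with an outcome $x\in T\setminus R$.
Every player outside $I_L$ prefers $x$ to all outcomes of $R$, so Lemma~\ref{remove} applies.
\end{proof}

\begin{remark}
It suffices to assume ($S$) for the sets $W\subseteq T$ with $|W|\ge4$.
Indeed, by~\cite[Theorem~1]{BGM25}, a game satisfying ($C$) with at most three terminals has a terminal NE whenever a terminal is reachable.
After merging the terminals that carry the same outcome, this result can serve as the base of our induction.
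We obtain a common generalization of the two theorems.
\end{remark}

\begin{remark}
For worst-restricted preferences the proof is a polynomial algorithm.
It has fewer than $|T|$ rounds, each of which finds the worst outcomes, two attractors, and a path.
\end{remark}

\begin{remark}
If a terminal is reachable, the infinite plays need not be equivalent.
The terminal NE of Theorem~\ref{main} remains an NE for any payoffs on the infinite plays, as long as they are worse than all terminals for every player.
\end{remark}

\section{Nash-solvability without condition ($C$)}\label{sec-general}

Without ($C$), the above induction breaks down.
The smaller game may have only equilibria with outcome $c$, and a player who dislikes $c$ may then prefer a terminal that was removed.
To handle this, we restrict the preferences on the whole set $A$ and keep track of whether the players who rank $c$ last can force the play to stop.

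\begin{theorem}\label{general}
Let the preferences in a DGMP game be worst-restricted on $A=T\cup\{c\}$.
Then the game has an NE, provided at least one of the following conditions holds.
\begin{enumerate}[(a)]
\item No cycle of $G$ is reachable from another cycle.
\item There are no players $i,j,k$ and distinct outcomes $\ell,m,r\in T$ such that
\begin{equation}\label{pattern}
c,\ell,m\succ_i r\,,\qquad \ell,m\succ_j r\succ_j c\,,\qquad m\succ_k r\succ_k\ell\succ_k c\,.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in the Appendix.
The three players in~\eqref{pattern} are necessarily distinct, so part (b) contains the theorem that every two-person DGMP game has an NE.
Part (a) shows that the conflict of preferences in the example of~\cite{BGMOV18} is no accident.

\begin{corollary}\label{unique}
Every NE-free DGMP game with a unique cycle has three outcomes each of which is the worst of the three for some player.
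\qed
\end{corollary}

\begin{corollary}
A DGMP game on an arbitrary digraph has an NE in each of the following cases.
\begin{enumerate}[(i)]
\item All players rank $T$ in the same way, while $c$ is placed arbitrarily in each ranking.
\item The preferences are worst-restricted on $A$, and the players agree on which terminals are better than $c$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), the worst element of a set $W\subseteq A$ is either $c$ or the common worst element of $W\cap T$.
So the preferences are worst-restricted.
Pattern~\eqref{pattern} is absent, because its players $j$ and $k$ disagree on $\ell$ and $r$.
In case (ii) it is absent because its players $i$ and $j$ disagree on $r$ and $c$.
\end{proof}

Suppose that three players have three different worst elements in a triple of outcomes.
Up to renaming, there are two possibilities.
Either their best elements in the triple are also all different, which is Condorcet's paradox, or two of them coincide.
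We call these violations of the {\em first} and of the {\em second kind}.
Corollary~\ref{unique} cannot be strengthened by specifying the kind.

To see this, take the game structure of~\cite{BGMOV18}.
Player $1$ controls $v_0$, player $2$ controls $v$ and $w$, and player $3$ controls $z$. The moves are
$$v_0\to v,\,z\,;\qquad v\to a_1,\,w\,;\qquad w\to a_2,\,z\,;\qquad z\to a_3,\,w\,.$$
Consider two preference profiles, the first of which is among those used in~\cite{BGMOV18}.
\begin{center}
\begin{tabular}{c|c|c}
player & profile I & profile II\\ \hline
$1$ & $a_2\succ c\succ a_1\succ a_3$ & $c\succ a_2\succ a_1\succ a_3$\\
$2$ & $a_3\succ a_1\succ a_2\succ c$ & $a_3\succ a_1\succ a_2\succ c$\\
$3$ & $c\succ a_1\succ a_3\succ a_2$ & $c\succ a_3\succ a_1\succ a_2$
\end{tabular}
\end{center}

\begin{proposition}\label{sharp}
Both games are NE-free.
Profile I is single-peaked on $T$ and has violations of the first kind only.
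Profile II is single-dipped and group-separable on $A$ and has violations of the second kind only.
\end{proposition}

\begin{proof}
The verification of~\cite{BGMOV18} works for both profiles. We list the possible plays.
\begin{itemize}
\item $v_0\,v\,a_1$. If $z$ moves to $a_3$, then player $2$ can obtain $a_3$. Otherwise, player $1$ obtains $a_2$ or $c$ by moving to $z$.
\item $v_0\,v\,w\,a_2$. Player $2$ can obtain $a_1$.
\item $v_0\,v\,w\,z\,a_3$. Player $3$ can obtain $c$.
\item $v_0\,z\,a_3$. If $w$ moves to $z$, then player $3$ can obtain $c$. Otherwise, player $1$ obtains $a_1$ or $a_2$ by moving to $v$.
\item $v_0\,z\,w\,a_2$. Player $3$ can obtain $a_3$.
\item An infinite play. It passes through $w$, so player $2$ can obtain $a_2$.
\end{itemize}
Each of these deviations is an improvement.

Profile I is single-peaked on the line $a_2,a_1,a_3$, and nobody ranks $a_1$ last in $\{a_1,a_3,c\}$.
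In each of the two remaining triples, the three best elements are different.

Profile II is single-dipped on the line $c,a_2,a_1,a_3$, so no triple has three different best elements.
It is group-separable, because every player ranks $c$ first or last in $A$, and ranks $a_2$ first or last in $T$.
\end{proof}

Thus, ($C$) cannot be dropped from Theorem~\ref{main}, and ``worst-restricted'' cannot be replaced by ``group-separable'' or ``single-dipped'' in Theorem~\ref{general}.
Profile II also shows that excluding Condorcet's paradox does not guarantee an NE.

\section{Almost play-once games}\label{sec-almost}

In a terminal game, if the players with several positions agree completely, then the preferences of the others need no restriction.
This extends the result of~\cite{BG03} on play-once terminal games.
In Case~2 below we use an idea from the proof of that result given in~\cite[Proposition~1]{BGM25}: positions off the play avoid the terminals.

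\begin{theorem}\label{almost}
Let a DGMP game satisfy ($C$), and let all players who control more than one position rank $T$ in the same way.
Then the game has an NE. If a terminal is reachable from $v_0$, then it has a terminal NE.
\end{theorem}

\begin{proof}
Merging players with the same preferences only adds possible deviations.
So we may assume that every player other than $1$ controls at most one position.
We may also assume that a terminal is reachable and that the game is reduced.
We use induction on the number of moves.

Let $b$ be the worst element of $T$ for player $1$, and let $S$ be the set of terminals carrying $b$.
Let $P$ be the set of players other than $1$ who have a move to a terminal that they prefer to $b$.
Put $K=I\setminus(P\cup\{1\})$ and $X=\Att_K(S)$.
The position of a player of $P$ has a move to a terminal outside $S$, so it is not in $X$.

\medskip
\noindent{\bf Case 1: some path from $v_0$ to a terminal avoids $X$.}

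By induction, $\Gamma-X$ has a terminal NE, with an outcome $x$. Extend it by the attracting moves.
As in Lemma~\ref{remove}, only a deviation that enters $X$ could be an improvement.
Such a deviation is made by a player $i\notin K$ and yields $b$.
If $i=1$, then $x\succ_1 b$.
If $i\in P$, then the unique position of $i$ lies on the play.
From it, $i$ can move in $\Gamma-X$ to a terminal with an outcome $b'\succ_i b$.
Hence $x\succeq_i b'\succ_i b$.

\medskip
\noindent{\bf Case 2: every path from $v_0$ to a terminal meets $X$.}

Choose the moves of a shortest path from $v_0$ to $X$, the attracting moves on $X$, and moves to non-terminal positions everywhere else.
The play ends in $S$, and no chosen move leads to a terminal outside $S$.
By ($C$), it suffices to consider deviations with a finite play.

If player $1$ deviates, then such a play meets $X$ and ends in $S$, by (A1).
A player of $K$ can reach a terminal outside $S$ only by a move of his or her own, and does not prefer that terminal to $b$.
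Finally, the position of a player of $P$ is not on the play.
Indeed, it is not in $X$, and if it were on the path from $v_0$ to $X$, we would be in Case~1.
Thus the profile is an NE.
\end{proof}

\section{Single-peakedness versus tightness}\label{sec-tight}

A {\em game form} assigns an outcome to each strategy profile.
It is {\em tight} if, for every coalition $K$ and every set $B$ of outcomes, either $K$ can force the outcome into $B$ or $I\setminus K$ can force it out of $B$.
The game forms of DGMP games are tight, and for $n=2$ tightness implies that an NE exists; see~\cite[Section~5]{BGMOV18}.
Our results do not follow from tightness in this way.
The next example is a version of the modulo game of implementation theory; see, e.g.,~\cite{Sai88}.

\begin{proposition}\label{tight}
There is a tight three-person game form that has no NE for some single-peaked preferences.
\end{proposition}

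\begin{proof}
The outcomes are $0,1,2$.
Each player names a player, an outcome, and a residue modulo $3$.
If two different players name each other and the same outcome, we say that they {\em agree}, and this outcome is realized.
At most one pair can agree.
If no pair does, then the outcome is the sum of the three residues modulo $3$.
Any two players can force any outcome, so the form is tight.

Take single-peaked preferences with three different best outcomes.
Given a strategy profile, choose a player whose best outcome is not realized, from the agreeing pair if there is one.
When this player names himself or herself, no pair agrees, and a suitable residue yields that player's best outcome.
\end{proof}

\section{Open ends}\label{open}

\subsection{The remaining case of ($Q_S$)}

We do not know whether conditions (a) and (b) can both be dropped from Theorem~\ref{general}.
Pattern~\eqref{pattern} does occur among preferences that are single-peaked on the line $c,\ell,m,r$, so ($Q_S$) is not settled in full.
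A counterexample would have to contain this pattern, and in particular violate ($C$).
It would also need two cycles, one reachable from the other.

\subsection{Other terminal games}

Does Theorem~\ref{main} hold for single-dipped preferences, or even for all preferences without Condorcet's paradox?
Profile II shows that ($C$) would be essential here.

Do Theorems~\ref{main} and~\ref{almost} have a common generalization, in which ($S$) is required only of the players who control more than one position?
The first case to decide is that of two such players.

\appendix

\section*{Appendix: Proof of Theorem~\ref{general}}

Let $H$ be the set of players who rank $c$ last in $A$.
We prove the following stronger statement by induction on the number of moves.
\begin{quote}
{\em Under the hypotheses of Theorem~\ref{general}, the game has an NE. If $v_0\in\Att_H(V_T)$, then it has a terminal NE.}
\end{quote}
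(A similar supplement appears in~\cite{BEGV24} for two-person shortest path games.)

In each of the smaller games used below, the sets of outcomes and of cycles can only shrink.
Hence the hypotheses are inherited, and the players of $H$ still rank $c$ last.
For the same reason, we may assume that $\Gamma$ is reduced. Then
\begin{equation}\label{empty}
\Att_\emptyset(S)=S\quad\text{for every } S\subseteq V_T\,.
\end{equation}
Moreover, deleting any non-empty set of positions decreases the number of moves.

If $H=I$, then ($C$) holds and Theorem~\ref{main} applies.
So suppose that some player has a worst outcome $r\in T$. Fix a terminal $t$ carrying $r$.
Let $J$ be the set of players whose worst outcome in $A$ is not $r$, and put
$$Q=\Att_J(\{t\})\,.$$
We distinguish six cases, assuming in each that none of the earlier ones holds.

\medskip
\noindent{\bf Case 1: $H=\emptyset$.}

By~\eqref{empty}, $v_0\notin\Att_H(V_T)$, so any NE will do.
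If $v_0\notin Q$, then $Q$ is $(J,\{r\})$-removable, and $r$ is the worst outcome of every player outside $J$.
We conclude by induction and Lemma~\ref{remove}.

If $v_0\in Q$, then $J\neq\emptyset$ by~\eqref{empty}.
Since the preferences are worst-restricted, the players of $J$ have a common worst outcome.
It is not $c$, so it is carried by a terminal $t'\ne t$.
By (A3), $v_0\notin\Att_{I\setminus J}(\{t'\})$.
We remove this set and conclude in the same way.

\medskip
From now on $H\ne\emptyset$. The two worst outcomes in $A$ are then $c$ and $r$, and therefore $J=H$.

\medskip
\noindent{\bf Case 2: $v_0\notin Q$.}

The set $Q$ is $(H,\{r\})$-removable, and $r$ is the worst outcome of every player outside $H$.
By Lemma~\ref{remove}, every NE of $\Gamma-Q$ gives an NE of $\Gamma$ with the same outcome.
By (A2), no position of $H$ outside $Q$ loses a move.
Hence, if $v_0\in\Att_H(V_T)$, then the same attracting moves force the play to a terminal in $\Gamma-Q$.
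Both parts of the statement follow by induction.

\medskip
From now on $v_0\in Q\subseteq\Att_H(V_T)$, and we have to find a terminal NE.

\medskip
\noindent{\bf Case 3: $\Att_H(V_T)\neq V$.}

The set $V\setminus\Att_H(V_T)$ is $(I\setminus H,\{c\})$-removable.
After its removal, $H$ can still force the play to a terminal, so the smaller game has a terminal NE.
The players of $H$ prefer its outcome to $c$, and Lemma~\ref{remove} applies.

\medskip
Let $K$ be the set of players whose worst element of $T$ is not $r$. Then $K\subseteq H$.
If $K\ne\emptyset$, then its players have a common worst element $\ell$ of $T$, since the preferences are worst-restricted. Put
$$Y=\Att_K(\{t\})\subseteq Q\,.$$

\medskip
\noindent{\bf Case 4: $v_0\in Y$.}

By~\eqref{empty}, $K\ne\emptyset$.
Let $t'$ be a terminal carrying $\ell$, and let $X=\Att_{I\setminus K}(\{t'\})$.
By (A3), $X\cap Y=\emptyset$.
Thus $X$ is $(I\setminus K,\{\ell\})$-removable, and in $\Gamma-X$ the coalition $K\subseteq H$ still forces the play to $t$.
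By induction, $\Gamma-X$ has a terminal NE.
Its outcome is at least as good as $\ell$ for every player of $K$, so Lemma~\ref{remove} applies.

\medskip
From now on $Y$ is $(K,\{r\})$-removable.
Let $N$ be the set of positions of $\Gamma-Y$ that lie outside $\Att_H(V_T\setminus\{t\})$, where this attractor is computed in $\Gamma-Y$.

\medskip
\noindent{\bf Case 5: $v_0\notin N$.}

By induction, $\Gamma-Y$ has a terminal NE.
Its outcome is at least as good as $r$ for every player outside $K$, so Lemma~\ref{remove} applies.

\medskip
\noindent{\bf Case 6: $v_0\in N$.}

The set $N$ contains no terminal.
By (A2), applied in $\Gamma-Y$, every position of $N$ has a move into $N$, and every move of $\Gamma$ from a position of $H$ in $N$ leads into $N\cup Y$.
Note also that $\Att_H(Y)=Q$, because $t\in Y\subseteq Q$.
Define a profile $s$ by choosing
\begin{itemize}
\item the attracting moves of $\Att_K(\{t\})$ at the non-terminal positions of $Y$;
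\item the attracting moves of $\Att_H(Y)$ at the positions of $H$ in $Q\setminus Y$;
\item moves into $N$ at the positions of $I\setminus H$ in $N$.
\end{itemize}
These three sets of positions are disjoint. The remaining moves are arbitrary.

As long as the players of $H$ follow $s$, the play reaches $Y$ and then $t$, by (A1).
So the outcome of $s$ is $r$, and no player outside $H$ can change it.
We claim that $s$ is an NE.

Suppose, to the contrary, that a player $k\in H$ can deviate and obtain an outcome $m\succ_k r$.
Then $m\neq c$, so the new play leaves $N$.
Since the players outside $H$ follow $s$, it leaves $N$ by entering $Y$.
Yet it does not end in $t$.
Therefore $Y\ne\{t\}$ and, by (A1), $k\in K$.
We show that both (b) and (a) fail.

\smallskip
{\em Condition (b) fails.}
Since $v_0\in Q\setminus Y$, we have $K\ne H$. Choose $j\in H\setminus K$ and $i\in I\setminus H$.
Player $i$ ranks $r$ last in $A$.
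Player $j$ ranks $c$ last in $A$ and $r$ last in $T$.
Finally, $m\succ_k r\succ_k\ell\succ_k c$.
This is pattern~\eqref{pattern}.

\smallskip
{\em Condition (a) fails.}
Let $y$ be the unique position with a move to $t$.
Since $Y\ne\{t\}$, we have $y\in Y$, and $y$ is reachable from every position of $Y\setminus\{t\}$.
Every position of $N$ has a move into $N$, so $N$ contains a cycle $Z$. Note that $y\notin Z$.

Start a play on $Z$.
Let the players of $H$ use the attracting moves of $\Att_H(V_T)=V$, and let the others follow $s$.
This play is finite, so it leaves $N$ and enters $Y$.
It cannot enter at $t$, because $y\notin N$. Hence $y$ is reachable from $Z$.

Since the game is reduced, some cycle $Z'$ is reachable from $y$.
If $Z'\ne Z$, then (a) fails.
If $Z'=Z$, then $y$ and $Z$ lie in the same strongly connected component.
In that case $y$ lies on a cycle, which differs from $Z$ and is reachable from it, so (a) fails again.

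\smallskip
This contradicts the hypothesis of the theorem. Hence $s$ is a terminal NE, and the induction is complete.
\qed

\end{document}
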